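# The Worst-Case Rate of the Bayesian Scoring Criterion in Binary Networks of Bounded In-Degree without a Perfect Map

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed positive distribution, the Bayesian scoring criterion almost surely settles on a network of smallest dimension. We determine how slowly this can happen when the distribution has no perfect map. We consider $N$ binary variables, networks with at most $d$ parents per node for a fixed $d\ge2$, and either BIC or modular beta priors with hyperparameters in a fixed compact range. The distribution is strictly positive and representable in this class. Its marginals on $d+1$ variables, and its divergence from every incorrect network in the class, are bounded below by a small constant. For sample sizes $N^C\le n\le e^{cN}$, we prove that the worst-case number of superfluous parameters in the selected network is of order $N/\log n$. The worst-case time to settle is therefore $e^{\Theta(N)}$, although polynomially many samples suffice for a more heavily penalized score.

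**Keywords:** Bayesian networks, strong consistency, scoring criterion, parameter optimal map, lower bounds

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and a table of conditional probabilities at each node. Many DAGs can represent the same distribution $P$, and structure learning seeks an economical one. If $P$ has a *perfect map*, a DAG that entails exactly its conditional independences, then that DAG is the natural target. In general there is none, and the target is a *parameter optimal map*: a DAG that represents $P$ with the fewest parameters.

The Bayesian scoring criterion ranks DAGs by the marginal likelihood of a sample $D_n$ of size $n$. Its consistency does not require a perfect map (Haughton, 1988; Geiger et al., 2001; Chickering, 2002). Slobodianik, Zaporozhets and Madras (2009) proved strong consistency for binary variables and gave a rate. If two DAGs $m_1,m_2$, of dimensions $k_{m_1}>k_{m_2}$, both represent a fixed positive $P$, then

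$$\log\frac{\mathtt{score}_B(D_n|m_2)}{\mathtt{score}_B(D_n|m_1)}=\frac{k_{m_1}-k_{m_2}}{2}\log n+O(\log\log n)\qquad\text{a.s.}\tag{1}$$

They note that their method keeps the number $N$ of variables fixed. Zuk et al. (2006), who estimate the error probability against a single competitor when a perfect map exists, likewise ask about all competitors at once and about the dependence on $N$.

Several results allow $N$ to grow. Höffgen (1993) and Friedman and Yakhini (1996) bound the sample size needed to approximate $P$. Brenner and Sontag (2013) obtain polynomial structural guarantees for a modified score, assuming a perfect map. Without that assumption, van de Geer and Bühlmann (2013) show in the Gaussian case that penalized likelihood finds a number of arcs of the optimal order. Chickering and Meek (2002) and Raskutti and Uhler (2018) give large-sample guarantees under weaker conditions than faithfulness. Chickering et al. (2004) show that large-sample learning is NP-hard, which is a computational obstacle.

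We exhibit a statistical obstacle, present even when the score is maximized exactly. For binary networks of fixed in-degree $d\ge 2$, we construct distributions for which every incorrect DAG is wrong by a constant margin, yet the selected DAG has order $N/\log n$ superfluous parameters. The construction applies to BIC and to every modular system of beta priors with hyperparameters in a fixed compact range, including BDeu. We also prove a matching upper bound. Thus strong consistency can take $e^{\Theta(N)}$ observations to set in. To our knowledge, neither bound was known.

Section 2 fixes the setting, Section 3 states the results and the construction, and Section 4 discusses them. The proofs are in the Appendix.

## 2. Background

Let $X=(\xi_1,\dots,\xi_N)$ have a strictly positive distribution $P$ on $\{-1,1\}^N$, and let $D_n=(X_1,\dots,X_n)$ be the beginning of an infinite i.i.d. sample. For a set $U$ of nodes, write $\xi_U=(\xi_i)_{i\in U}$ and $\chi_U=\prod_{i\in U}\xi_i$.

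Fix $d\ge2$. **All candidate DAGs have at most $d$ parents per node.** A DAG $m$ has dimension $k_m=\sum_i2^{|\mathrm{Pa}(i)|}$. It *includes* $P$ if $P=\prod_iP(\xi_i|\xi_{\mathrm{Pa}(i)})$. The Kullback–Leibler divergence of $P$ from this product is

$$K(P,m)=\sum_iI\big(\xi_i;\xi_{\mathrm{Pre}(i)}\,\big|\,\xi_{\mathrm{Pa}(i)}\big),\tag{2}$$

where $I$ is conditional mutual information and $\mathrm{Pre}(i)$ is the set of predecessors of $i$ in a topological order. This is the exponential rate at which the score rejects an incorrect DAG.

For $i\in S$, the *boundary* $\mathrm{bd}(i,S)$ is the set of nodes of $S\setminus\{i\}$ on which the function $P(\xi_i=1|\xi_{S\setminus\{i\}})$ depends. The chain rule gives the following standard fact (Pearl, 1988, Chapter 3).

**Theorem 1** *Fix any topological order of $m$. Then $m$ includes the strictly positive distribution $P$ if and only if $\mathrm{Pa}(i)\supseteq\mathrm{bd}(i,\mathrm{Pre}(i)\cup\{i\})$ for every $i$.*

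**Definition 2** *Let $m$ include $P$. It is a minimal map if no arc can be deleted while keeping $P$ included; equivalently, all the inclusions in Theorem 1 are equalities. Its excess is $k_m$ minus the smallest dimension of a candidate DAG that includes $P$. It is parameter optimal if its excess is zero.*

We exclude the familiar sources of slow learning, namely rare configurations and nearly correct models.

**Definition 3** *The class $\mathcal P(N,d,\gamma)$ consists of the strictly positive $P$ such that:*

1. *some candidate DAG includes $P$;*
2. *every configuration of at most $d+1$ nodes has probability at least $\gamma$;*
3. *$K(P,m)\ge\gamma$ for every candidate DAG $m$ that does not include $P$.*

Let $\hat\ell_n(m)$ be the maximum log-likelihood of $m$, so that the BIC of Schwarz (1978) is $\hat\ell_n(m)-\frac12k_m\log n$.

**Definition 4** *Fix $b\ge1$. An admissible score is either BIC or the log marginal likelihood under independent beta priors with hyperparameters in $[1/b,b]$. The priors are modular: the hyperparameters may depend on $N$, the node, its parent set and the parents' values, but not on the rest of the DAG or on $n$. For $\kappa\ge0$, put*

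$$F_n(m)=(\text{admissible score of }m)-\kappa k_m,\qquad \lambda=\kappa+\tfrac12\log n .$$

*We call $\lambda$ the price of a parameter. A DAG is selected if it maximizes $F_n$ among the candidates.*

This covers the flat priors of Cooper and Herskovits (1992). It also covers BDeu, whose hyperparameters are $a/2^{|\mathrm{Pa}(i)|+1}$ for a fixed $a>0$ (Heckerman et al., 1995). The usual criteria have $\kappa=0$. Taking $\kappa$ of order $\log N$ gives a sparsity correction in the spirit of Chen and Chen (2008).

As an example, take the well-known noisy parity distribution $P=\frac18(1+\frac12\xi_1\xi_2\xi_3)$. Its variables are pairwise but not mutually independent, so it has no perfect map. It has three parameter optimal maps, since any node can be the child of the other two. Their log-likelihoods differ by random amounts of order one, as is usual for overlapping non-nested models (Vuong, 1989). Being free to choose among them is therefore worth a constant amount of score, at no cost in dimension. We shall arrange for one extra parameter to buy many such choices.

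## 3. Results

Throughout, $c$ and $C$ denote positive constants depending only on $d,\gamma,b$, and $N$ is sufficiently large in terms of these. Our main result is the lower bound.

**Theorem 5** *For each $d\ge2$ there is $\gamma_d>0$ with the following property. Let $0<\gamma\le\gamma_d$, fix an admissible score, and let $\log N\le\Lambda\le cN$. Then there is $P\in\mathcal P(N,d,\gamma)$, with no perfect map, for which the following holds with probability at least $1-CN^{-1/2}$. For all $n\ge N^3$ and $\kappa\ge0$ with $\lambda\le\Lambda$, every selected DAG includes $P$ and has excess at least $cN/\Lambda$.*

The next theorem gives a uniform version of (1) and shows that the order in Theorem 5 is optimal.

**Theorem 6** *Let $P\in\mathcal P(N,d,\gamma)$ and fix an admissible score. With probability at least $1-2/N$, the following hold for all $n\ge N^3$ and $\kappa\ge0$.*

1. *For all minimal maps $m_1,m_2$,*
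$$\big|F_n(m_2)-F_n(m_1)-(k_{m_1}-k_{m_2})\lambda\big|\le C(N+\log\log n).$$
2. *If $C\log N\le\lambda\le n/(CN)$, every selected DAG is a minimal map with excess at most $CN/\lambda$.*

A union bound over all candidate DAGs would give $N\log N$ in place of $N$. We remove the logarithm by showing that a positive distribution has at most $2^{(d+1)N}$ minimal maps among the candidates.

Since the excess is an integer, the two theorems have the following immediate consequence.

**Corollary 7** *Let $0<\gamma\le\gamma_d$ and fix an admissible score. The following hold with probability tending to one as $N\to\infty$.*

1. *If $\kappa=0$ and $N^C\le n\le e^{cN}$, the excess of the selected DAGs is $O(N/\log n)$ for each $P\in\mathcal P(N,d,\gamma)$, and is of this order for some such $P$.*
2. *If $\kappa=0$, then for each $P$ in the class only parameter optimal maps are selected at all $n\ge e^{CN}$. For some $P$ in the class, no parameter optimal map is selected at any $n\in[N^3,e^{cN}]$.*
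3. *If $\kappa=CN$, then for each $P$ in the class only parameter optimal maps are selected at all $n\ge N^3$.*

By part 3, polynomially many observations contain the necessary information, so the delay is due to the criterion. For BIC and BDeu it also requires the absence of a perfect map. We record this routine consequence of Chickering (2002) for comparison.

**Proposition 8** *In part 2 of Theorem 6, suppose that $P$ has a perfect map and the score is BIC or BDeu. Then the excess is zero.*

For these two scores, the price needed for exact selection is thus $O(\log N)$ with a perfect map, and of order $N$ in the worst case without one.

The distributions in Theorem 5 are products of independent copies of the following one.

**Definition 9** *A chain of length $L$ has $5L+d+2$ nodes. These are $y,z,t_0$, the nodes $p_l,q_l,r_l,s_l,t_l$ for $1\le l\le L$, and a set $H$ of $d-1$ hubs. Fix $h\in H$ and put $H'=H\setminus\{h\}$. Block $l$ consists of four checks, each a set of $d+1$ nodes:*

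$$\begin{aligned}e_{l1}&=\{t_{l-1},p_l,q_l\}\cup H', & e_{l2}&=\{p_l,q_l,r_l\}\cup H',\\ e_{l3}&=\{r_l,s_l,h\}\cup H', & e_{l4}&=\{s_l,q_l,t_l\}\cup H'.\end{aligned}$$

*The checks are ordered lexicographically. The distribution of the chain is*

$$2^{-(5L+d+2)}\Big(1+\tfrac14\xi_{t_0}(\xi_y+\xi_z)\Big)\prod_e\Big(1+\tfrac12\chi_e\Big).\tag{3}$$

In a minimal map, each check has a *head*, whose parents are the other nodes of the check. Table 1 lists two ways of choosing heads.

| | $e_{l1}$ | $e_{l2}$ | $(e_{l3},e_{l4})$ |
|---|---|---|---|
| forward | $p_l$ or $q_l$ | $r_l$ | $(s_l,t_l)$ |
| backward | $t_{l-1}$ | $p_l$ | $(r_l,s_l)$, $(r_l,q_l)$ or $(s_l,q_l)$ |

Table 1: Choices of heads in block $l$.

Parameter optimal maps must be forward in all blocks $l\ge3$, which leaves two choices per block. One extra parameter among $y,z,t_0$ allows the whole chain to be backward, with three choices per block. We show that the additional choices gain order $L$ in score, which outweighs the price $\lambda$ when $L$ is a large multiple of $\lambda$.

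## 4. Conclusion

For binary networks of bounded in-degree, with the constant margins of Definition 3, the worst-case excess under an admissible score is of order $N/\log n$ over the range in Corollary 7. No modular beta prior with hyperparameters in a fixed compact range improves this order. A penalty of order $\log N$ per parameter does not remove the exponential settling time, whereas a sufficiently large penalty of order $N$ does.

The selected DAGs in our examples do represent $P$; what fails is the parsimony promised by consistency. The examples are specially structured, and their hubs have many children. We have not matched the constants in the exponents or determined their dependence on $d$.

## Appendix A.

Lemmas 10 and 11 lead to Theorem 6 and Proposition 8. Lemmas 12–14 describe the chain, Lemma 15 measures the value of the additional choice, and Theorem 5 follows. Implied constants depend only on $d,\gamma,b$. A term $o(1)$ tends to zero as $N\to\infty$, uniformly in $P$, the priors and $n\ge N^3$.

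We use the maximal inequality of Hoeffding (1963). If $Y_n$ is the $n$th partial sum of independent centered variables, each ranging over an interval of length one, then

$$\Pr\Big(\max_{n\le M}|Y_n|\ge\sqrt{Mu}\Big)\le2e^{-2u}.\tag{4}$$

Let $\mathcal E$ be the event that, for all $n\ge N^3$, every configuration of at most $d+1$ nodes has empirical frequency within

$$\varepsilon_n=C\sqrt{(\log N+\log\log n)/n}$$

of its probability. There are at most $(2N+1)^{d+1}$ such configurations. Applying (4) with $M=2^j$ and $u$ a large multiple of $\log N+\log j$, and summing over $j\ge1$, gives $\Pr(\mathcal E)\ge1-1/N$. Note that $N\varepsilon_n=o(1)$.

Write $\hat\ell_n(i,A)$ for the maximum conditional log-likelihood of node $i$ given the parent set $A$.

**Lemma 10** *Let $P\in\mathcal P(N,d,\gamma)$. On $\mathcal E$, the following hold for all $n\ge N^3$.*

*(a) A node $i$ with parent set $A$ contributes to $F_n$ the amount*
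$$\hat\ell_n(i,A)-2^{|A|}\lambda+\beta(i,A)+o(1).$$
*Here $\beta(i,A)=O(1)$ depends only on the priors for $(i,A)$ and the law of $\xi_{A\cup\{i\}}$.*

*(b) If $\lambda\le n/(CN)$, every selected DAG includes $P$.*

*(c) If $\lambda\ge C\log N$, deleting an arc strictly increases $F_n$ whenever the resulting DAG includes $P$.*

**Proof** (a) For BIC take $\beta=0$. Otherwise consider one parent configuration, with counts $n_1,n_2$, hyperparameters $\alpha_1,\alpha_2$, and $\hat\theta_a=n_a/(n_1+n_2)$. By Stirling's formula, its log marginal likelihood is

$$\sum_{a=1}^2\big(n_a+\alpha_a-\tfrac12\big)\log\hat\theta_a-\tfrac12\log\frac{n_1+n_2}{2\pi}-\log\mathrm{Beta}(\alpha_1,\alpha_2)+O\Big(\frac1{n_1}+\frac1{n_2}\Big).$$

Each $n_a/n$ is within $\varepsilon_n$ of a probability that is at least $\gamma$. Summing over configurations proves (a).

(b) Entropy is Lipschitz on tables with entries at least $\gamma/2$. Hence

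$$\hat\ell_n(m)/n=E\log P(X)-K(P,m)+O(N\varepsilon_n).$$

A DAG that does not include $P$ therefore trails a parameter optimal map by at least $n\gamma/2-2^dN\lambda-O(N)>0$.

(c) Let the deleted arc point to $i$. The true conditional law of $\xi_i$ is the same under both parent sets. The loss in $\hat\ell_n$ is thus at most $\sum_jN_{ij}\mathrm{KL}(\hat\theta_{ij}\|\theta_{ij})$. Here $j$ runs over configurations of the larger parent set, $N_{ij}$ is the count of $j$, and $\theta_{ij},\hat\theta_{ij}$ are the true and empirical conditional probabilities of $\xi_i=1$. Since

$$\mathrm{KL}(\hat\theta\|\theta)\le\frac{(\hat\theta-\theta)^2}{\theta(1-\theta)},\tag{5}$$

the loss is $O(n\varepsilon_n^2)=O(\log N+\log\lambda)$. The deletion saves at least $\lambda-O(1)$ in the other terms of (a), which is larger. ■

**Lemma 11** *A strictly positive distribution has at most $2^{(d+1)N}$ minimal maps of in-degree at most $d$.*

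**Proof** Dismantle a minimal map by repeatedly removing the sink with the smallest label. Record the initial set of sinks, using $N$ bits. At each removal, record which parents of the removed node have just become sinks, listing the parents by label. This takes $d$ bits per node.

The record determines the map. Suppose we know the remaining set $S$ and its sinks. Then we know the next node $i$ to be removed. The removals follow a reversed topological order, so $\mathrm{Pa}(i)=\mathrm{bd}(i,S)$, which is determined by $P$. Only parents of $i$ can become new sinks, and the next $d$ bits say which do. ■

**Proof of Theorem 6** Fix a minimal map $m$. Let $\eta(X)\in\mathbb R^{k_m}$ have coordinates

$$\eta_{ij}=\mathbf 1\{\xi_{\mathrm{Pa}(i)}=j\}\big(\mathbf 1\{\xi_i=1\}-\theta_{ij}\big),$$

and put $U_n=\sum_{a\le n}\eta(X_a)$. Because $m$ includes $P$, the terms $\sum_jv_{ij}\eta_{ij}$ are martingale differences along a topological order, for any fixed vector $v$. Hoeffding's lemma gives $Ee^{\langle v,U_n\rangle}\le e^{n|v|^2/8}$. Averaging over a Gaussian $v$ with independent centered coordinates of variance $2/n$ yields

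$$Ee^{|U_n|^2/n}\le2^{k_m/2}.$$

By Doob's inequality,

$$\Pr\Big(\max_{n\le2^j}|U_n|^2\ge2^ju\Big)\le2^{k_m/2}e^{-u}.$$

Take $u=CN+2\log j$, and sum over $j\ge1$ and over the maps counted in Lemma 11. With probability at least $1-1/N$, we get $|U_n|^2/n=O(N+\log\log n)$ for all minimal maps and all $n\ge N^3$.

On $\mathcal E$ we have $N_{ij}\ge n\gamma$, so (5) gives

$$0\le\hat\ell_n(m)-\log P(D_n)=\sum_{i,j}N_{ij}\mathrm{KL}(\hat\theta_{ij}\|\theta_{ij})=O(|U_n|^2/n).$$

Together with Lemma 10(a), this proves part 1.

For part 2, Lemma 10(b,c) shows that a selected DAG is a minimal map. Let its excess be $\Delta\ge1$. Comparison with a parameter optimal map gives $\Delta\lambda\le C(N+\log2\lambda)$. For large $N$ we have $C\log2\lambda\le\lambda/2$, so $\Delta\le2CN/\lambda$. ■

**Proof of Proposition 8** An arc $i\to j$ is *covered* if $\mathrm{Pa}(j)=\mathrm{Pa}(i)\cup\{i\}$. Theorem 4 of Chickering (2002) implies the following. If every independence entailed by $m$ is entailed by $m^*$, then $m^*$ can be transformed into $m$, through DAGs, by covered arc reversals and arc additions.

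Apply this to a perfect map $m^*$ and a selected DAG $m$. A covered reversal only exchanges two in-degrees, so all DAGs in the sequence are candidates. They all include $P$. Reversals preserve the dimension, BIC and BDeu. Each addition lowers $F_n$ by Lemma 10(c), so there are no additions and $k_m=k_{m^*}$. The same transformation shows that every DAG including $P$ has dimension at least $k_{m^*}$. ■

We turn to the chain. It can be generated as follows. Draw the hubs, $y$, $z$ and all $q_l$ as independent fair signs, and draw $\xi_{t_0}$ with conditional mean $(\xi_y+\xi_z)/4$. Independently, draw the signs $\chi_e$ as i.i.d. variables with mean $1/2$. These determine $p_l,r_l,s_l,t_l$ successively. In particular, (3) is a positive probability distribution.

Put $V_0=\{y,z,t_0\}$ and $V_l=\{t_{l-1},p_l,q_l,r_l,s_l,t_l\}$.

**Lemma 12** *(a) For any run of consecutive checks, the joint law of their nodes and all the hubs is proportional to the product of their factors $1+\frac12\chi_e$.*

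*(b) Given the hubs, $\bigcup_{j<l}V_j$ is independent of $\bigcup_{j>l}V_j$.*

*(c) For every set $U$, the mean $E\chi_U$ is either $0$ or $2^{-j}$ for an integer $0\le j\le4|U|$.*

**Proof** (a) Remove the later checks by summing over $t_L,s_L,r_L,p_L,t_{L-1},\dots$. Remove the first factor of (3) and the earlier checks by summing over $z,y,t_0,p_1,r_1,s_1,t_1,\dots$. At its turn, each of these nodes occurs in just one remaining factor.

(b) The product of the four signs $\chi_e$ of block $l$ is $\xi_{t_{l-1}}\xi_{q_l}\xi_h\xi_{t_l}$. Since $\xi_{q_l}$ is a fresh fair sign, $\xi_{t_l}$ is independent of the hubs and $\bigcup_{j<l}V_j$ jointly. The later blocks are functions of $\xi_{t_l}$, the hubs and fresh variables.

(c) Expand (3) into characters. Within block $l$, the four checks meet $\{p_l,q_l,r_l,s_l\}$ in

$$\{p_l,q_l\},\quad\{p_l,q_l,r_l\},\quad\{r_l,s_l\},\quad\{s_l,q_l\}.$$

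These sets are linearly independent modulo 2, and no other factor contains these nodes. So at most one term of the expansion has character $\chi_U$, and it uses checks only from blocks in which $U$ meets $\{p_l,q_l,r_l,s_l\}$. Each check used contributes $1/2$. A further factor $1/4$ occurs only if $U$ contains $y$ or $z$. ■

By (a), the nodes of a check have the symmetric law $2^{-d-1}(1+\frac12\chi_e)$, and any $d$ of them are independent fair signs. Under a perfect map, pairwise independent nodes are mutually independent. Hence no distribution containing a chain has a perfect map.

**Lemma 13** *In every minimal map of a chain, each check $e$ has its own head $x$, with parents $e\setminus\{x\}$. All other arcs lie within $\{y,z,t_0\}$.*

*(a) In a parameter optimal map, the other arcs are $y\to t_0\leftarrow z$, and all blocks $l\ge3$ are forward.*

*(b) Every choice of backward heads in all blocks, with the arcs $t_0\to y$, $t_0\to z$ and $y\to z$, gives a minimal map of excess one.*

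**Proof** Call a set $S$ *regular* if the law of $\xi_S$ is proportional to the product of the following factors:

- $1+\frac12\chi_e$ for each check $e\subseteq S$;
- the end factor $1+\frac14\xi_{t_0}\sum_{v\in S\cap\{y,z\}}\xi_v$, present when $S$ contains $t_0$ and at least one of $y,z$.

The full set is regular. In a regular set, $\mathrm{bd}(x,S)$ consists of all other nodes in the factors containing $x$. Indeed, the checks contribute distinct characters, with nonzero coefficients, to the conditional log-odds of $\xi_x$. Direct substitution shows that the contribution of the end factor depends on each of its other nodes. If $x$ lies in both kinds of factor, then $x=t_0$ and the two contributions involve disjoint variables.

A node in two factors thus has a boundary of size at least $d+1$. If $x$ lies in at most one factor, summing over $\xi_x$ shows that $S\setminus\{x\}$ is regular.

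Now dismantle a candidate DAG that includes the distribution, in reversed topological order. By Theorem 1 and induction, every remaining set is regular, and every node lies in at most one factor when it is removed. The head of a check is the first of its nodes to be removed. This proves the opening assertions.

Relative to the empty DAG, the heads always add $4L(2^d-1)$ to the dimension. If $t_0$ is the first of $y,z,t_0$ to be removed, the end factor adds 3. Otherwise the first of them receives two parents and the second receives one, which adds 4. The first case is attained by removing $t_L,s_L,r_L,p_L,t_{L-1},\dots,p_1,t_0$, and then the rest. It therefore characterizes the optimal maps.

In that case $t_0$ lies in two factors for as long as $e_{11}$ remains. Suppose that the remaining checks are the first $j$, with $j\ge7$. Every hub lies in at least two of them. Every other node that first occurs in one of the first $j-1$ checks also occurs in the next check, apart from $t_0$. So the next check to be removed is the $j$th, and its head is a node first occurring there. These are the forward heads, and induction proves (a).

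For (b), remove $z$ and $y$. Then, for $l=1,\dots,L$, remove $t_{l-1}$ and $p_l$, followed by one of the ordered pairs $(r_l,s_l)$, $(r_l,q_l)$, $(q_l,s_l)$. Finally remove the rest. Each node lies in at most one factor at its turn. ■

**Lemma 14** *There is $\gamma_d>0$ such that every product of independent chains and fair signs, on $N$ nodes in total, belongs to $\mathcal P(N,d,\gamma_d)$.*

**Proof** Lemma 12(c) extends to products. A marginal is determined by the means of its characters. Hence, for each $k$, all marginals on at most $k$ nodes belong to a finite list of positive laws, independent of the number and lengths of the chains. This gives condition 2 of Definition 3, and Lemma 13 gives condition 1.

Let $m$ be a candidate that does not include $P$. Dismantle it in reversed topological order, up to the first node $x$ whose parents do not contain its boundary in the remaining set $S$. By the proof of Lemma 13, $S$ is regular within each chain. It suffices to find $B\subseteq S\setminus\{x\}$, of size bounded in terms of $d$, such that

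$$I(\xi_x;\xi_B|\xi_{\mathrm{Pa}(x)})>0.$$

The finite list then bounds this quantity below by a constant, and (2) gives condition 3.

If $x$ lies in at most $16d$ remaining checks, take $B=\mathrm{bd}(x,S)$. Otherwise $x$ is a hub, and its remaining checks come from more than $4d$ blocks. Each parent of $x$ lies in $V_{l-1}\cup V_l\cup V_{l+1}$ for at most four values of $l$. So there is a remaining check $e\ni x$ in a block $l$ for which this union contains no parent of $x$.

By Lemma 12(a,b), the law of the nodes $e\cup\mathrm{Pa}(x)$ is $1+\frac12\chi_e$ times a function not involving $e\setminus H$. Flipping a node of $e\setminus H$ therefore changes the conditional odds of $\xi_x$. Take $B=e\setminus\{x\}$. ■

For a subset $W$ of a check, with $1\le|W|\le d$, put $Z_W=n^{-1/2}\sum_{a\le n}\chi_W(X_a)$. Define the *weight* of the head $x$ in the check $e$ by

$$w(e,x)=\beta(x,e\setminus\{x\})-\beta(x,\emptyset)-\frac12\sum_{W\subseteq e\setminus\{x\},\ |W|\ge2}Z_W^2.\tag{6}$$

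In block $l$, abbreviate $w_a(x)=w(e_{la},x)$. The best backward choice exceeds the best forward choice in weight by

$$\begin{aligned}G_l={}&w_1(t_{l-1})+w_2(p_l)+\max\{w_3(r_l)+w_4(s_l),\ w_3(r_l)+w_4(q_l),\ w_3(s_l)+w_4(q_l)\}\\&-\max\{w_1(p_l),w_1(q_l)\}-w_2(r_l)-w_3(s_l)-w_4(t_l).\end{aligned}$$

The priors may treat nodes differently, so $G_l$ depends on how the chain is labelled.

**Lemma 15** *There is $g>0$, depending only on $d$ and $b$, with the following property. For all large $L$, any given set of $5L+d+2$ labels can be assigned to the nodes of a chain so that, for every $n\ge L$,*

$$\Pr\Big(\sum_{l=3}^LG_l<gL\Big)\le CL^{-2}.$$

**Proof** *Gaussian mean.* First replace the variables $Z_W$ of a block by a centered Gaussian vector with the same covariance. By Lemma 12(a), its law does not depend on $l$ or $L$. It is nondegenerate, because distinct characters are linearly independent and $P$ is positive.

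Assign the labels uniformly at random, independently of this vector. The law of a check is symmetric and the priors are modular. Hence $(w(e,x))_{x\in e}$ is exchangeable, with the same law for every $e$. Let $\mu_1$ be the mean of one coordinate and $\mu_2$ the mean of the larger of two coordinates.

The forward part of $G_l$ has mean $3\mu_1+\mu_2$. So does the backward part if its third option is omitted. Therefore

$$EG_l=E\big(w_3(s_l)+w_4(q_l)-w_3(r_l)-\max\{w_4(s_l),w_4(q_l)\}\big)^+.$$

Consider the event that $|Z_{\{s_l,h\}}|$ and $|Z_{\{q_l,t_l\}}|$ exceed a large constant, while all other coordinates lie in $[-1,1]$. The $\beta$'s in (6) are bounded in terms of $d$ and $b$. So on this event $w_3(s_l)\ge w_3(r_l)+1$ and $w_4(q_l)\ge w_4(s_l)$. The event has a fixed positive probability, which we call $3g$. Thus $EG_l\ge3g$.

Fix a labelling for which the Gaussian means of $G_3,\dots,G_L$ sum to at least $3g(L-2)$.

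*Actual sample.* Condition on the values of the hubs in all $n$ observations. Terms with $W\subseteq H$ cancel in $G_l$. Every other $W$ that occurs lies in $e\setminus\{x\}$ for some non-hub $x\in e$. By Lemma 12(a), the nodes of $(e\cup H)\setminus\{x\}$ are independent fair signs. Each such $Z_W$ is therefore a normalized sum of conditionally independent, conditionally centered signs. In particular, its conditional moments of each order are bounded.

By (4), outside an event of probability $O(L^{-2})$, all hub configurations have frequencies within $n^{-1/4}$ of $2^{-(d-1)}$. Split the observations by hub configuration and apply the central limit theorem to each group. As $n\to\infty$, the conditional law of the relevant $Z_W$ in a block tends to the Gaussian law above, uniformly over these hub values.

The moment bounds give convergence of the conditional means of $G_l$. This convergence is uniform in $l$, since $G_l$ is Lipschitz in finitely many bounded constants $\beta$. For large $L$ and all $n\ge L$, the conditional mean of $\sum_{l=3}^LG_l$ is thus at least $2gL$.

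By Lemma 12(b), the $G_l$ with even $l$ are conditionally independent, as are those with odd $l$. Their fourth moments are bounded, so the conditional fourth central moment of the sum is $O(L^2)$. Markov's inequality finishes the proof. ■

**Proof of Theorem 5** Let $L=\lceil R\Lambda\rceil$, where $R$ is a large constant chosen below, and let $M=\lfloor N/(5L+d+2)\rfloor$. If $\Lambda\le cN$ with $c$ small enough in terms of $R$, then $M\ge1$ and $ML$ is of order $N$. Let $P$ be the product of $M$ chains, each labelled as in Lemma 15, and of fair signs on the unused nodes. By Lemma 14, $P\in\mathcal P(N,d,\gamma_d)$. The condition $\lambda\le\Lambda$ restricts us to $N^3\le n\le e^N$.

*Step 1: most chains gain at every sample size.* Fix $n$, and put $r=\lceil M/2\rceil$. The chains are independent. The probability that at least $r$ of them have $\sum_{l\ge3}G_l<gL$ is therefore at most

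$$2^M(CL^{-2})^r\le(4CL^{-2})^r\le4CL^{-2}\,4^{-(r-1)}=O(N^{-2}).$$

The grid $n_j=\lfloor N^3(1+N^{-1/2})^j\rfloor$ covers our range with $O(N^{3/2})$ points. With probability $1-O(N^{-1/2})$, more than half of the chains have $\sum_{l\ge3}G_l\ge gL$ at each grid point.

There are $O(N)$ sets $W$. By (4), with probability $1-O(N^{-2})$, no partial sum $\sum_{a\le n}\chi_W(X_a)$ moves by more than $3\sqrt{(n_{j+1}-n_j)\log N}$ from its value at $n_j$ during $[n_j,n_{j+1}]$. On $\mathcal E$ we also have $Z_W=O(\sqrt{\log N})$ throughout the range. So each $Z_W^2$ varies by $O(N^{-1/4}\log N)=o(1)$ between grid points.

Consequently, with probability $1-O(N^{-1/2})$, the event $\mathcal E$ holds and, at every $n$ in the range, more than $M/2$ chains satisfy

$$\sum_{l=3}^LG_l\ge gL/2.\tag{7}$$

We work on this event from now on.

*Step 2: a chain satisfying (7) prefers a backward map.* Let $\widehat{\mathrm{Ent}}$ denote empirical entropy, and put

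$$T(U)=n\Big(\sum_{v\in U}\widehat{\mathrm{Ent}}(\xi_v)-\widehat{\mathrm{Ent}}(\xi_U)\Big)\ge0.$$

Then

$$\hat\ell_n(x,A)=\hat\ell_n(x,\emptyset)+T(A\cup\{x\})-T(A).\tag{8}$$

For $U=e\setminus\{x\}$, the true law of $\xi_U$ is uniform. Taylor's formula and Parseval's identity give

$$n\big(|U|\log2-\widehat{\mathrm{Ent}}(\xi_U)\big)=\frac12\sum_{\emptyset\ne W\subseteq U}Z_W^2+O(n\varepsilon_n^3),$$

and the error is $o(1)$. Subtracting the same expansions for the single nodes leaves $T(U)=\frac12\sum_{W\subseteq U,\,|W|\ge2}Z_W^2+o(1)$.

By Lemma 10(a), (6) and (8), changing $x$ from a parentless node to the head of $e$ changes the score by

$$T(e)-(2^d-1)\lambda+w(e,x)+o(1).$$

The first two terms do not depend on the head.

By (8), the arcs within $\{y,z,t_0\}$ contribute $T(\{y,z,t_0\})-T(\{y,z\})-3\lambda+O(1)$ in an optimal map. In a backward map they contribute $T(\{y,z,t_0\})-4\lambda+O(1)$. All weights in blocks 1 and 2 are $O(\log N)$. By Lemma 13, the best backward map of the chain therefore beats every parameter optimal map of the chain by at least

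$$\sum_{l=3}^LG_l-\lambda-O(\log N)-o(L).$$

Since $\lambda\le\Lambda$, $\log N\le\Lambda$ and $L\ge R\Lambda$, inequality (7) makes this positive for a sufficiently large constant $R$.

*Step 3: the excess.* Let $m$ be selected. Since $\lambda\le cN$ and $n\ge N^3$, Lemma 10(b) shows that $m$ includes $P$. Boundaries do not cross between independent chains. By Theorem 1, the nodes of each chain thus contribute at least that chain's optimal dimension to $k_m$. Equality holds only if their parent sets are exactly those of a parameter optimal map of the chain.

Suppose that equality holds for a chain satisfying (7). No arc enters that chain from outside, so replacing its map by the best backward map gives another candidate DAG. By Step 2 this increases $F_n$, a contradiction. Each chain satisfying (7) therefore contributes at least one to the excess, which is at least $M/2\ge cN/\Lambda$. ■
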